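# A Short Analysis of Joint Randomized Response via Pairwise Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint Randomized Response (JRR), due to Zheng, Seeam, Hu, Zhang and Zhang, estimates a frequency from noisy binary reports. It pairs the data contributors at random and correlates the perturbations within each pair. Its accuracy analysis rests on an exact formula for the variance of the estimator, originally proved by classifying the pairs into three types and applying the law of total variance. We prove this formula, for all admissible parameters, by computing one covariance and expanding one square. We also examine the accompanying privacy theorem, which turns out to be false as stated. We prove it for exactly those parameters for which it is true, and give a short proof of a corrected bound that holds for all parameters.

**Keywords:** local differential privacy, randomized response, frequency estimation, random pairing

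## 1 Introduction

Randomized Response (RR) [1] lets a data collector count the contributors who hold a sensitive attribute while each of them keeps some deniability. It is the basic mechanism of Local Differential Privacy (LDP) [2]. Under RR, contributors decide independently whether to lie. Zheng et al. [3] proposed JRR, which places them in secret random pairs and correlates the two decisions in each pair, so that errors tend to cancel.

We take the variance formula [3, Theorem 3] as the main theorem of that paper, since both the accuracy gain and the choice of parameters are derived from it. The only earlier proof we know is [3, Appendix C]. It sorts the groups into three types by their data values and computes a variance for each type. It then expresses the three random counts through one of them, finds the mean of that count, and evaluates both terms in the law of total variance.

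All of these steps can be avoided. Once the grouping is averaged out, any two contributors' decisions have the same covariance, and the data enter the estimation error only as fixed signs.

Our contributions are the following.

- We give a self-contained proof of the variance formula at full strength, in a few lines and without case analysis of the groups. It proves unbiasedness at the same time (Theorem 1, Appendix A).
- We show that the other central claim of [3], the privacy bound of its Theorem 2, cannot be proved as stated, because it fails for four contributors (Example 2).
- We prove a corrected privacy bound by a one-line count (Theorem 2), and determine exactly when the original bound holds (Theorem 3). The proof of Theorem 1 is independent of these results.

Section 2 reviews JRR, and Section 3 illustrates the role of random grouping with two examples. Section 4 states the results, Section 5 covers related work, and Section 6 concludes. The proofs are in the appendices.

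## 2 Preliminaries

### 2.1 Problem Formulation

There are $n\ge2$ contributors, with $n$ even. Contributor $j$ holds a fixed value $x_j\in\{0,1\}$ and reports $y_j\in\{0,1\}$. For $v\in\{0,1\}$, let $n_v$ count the values equal to $v$, and let $I_v$ count the reports equal to $v$. The collector wants to estimate $n_v$.

### 2.2 Review of Joint Randomized Response

Fix $1/2<p\le1$, $q=1-p$, and $1-1/p\le\rho\le1$. JRR draws a uniformly random partition $\pi$ of the contributors into groups of two. We write $\pi(j)$ for the peer of $j$. Given $\pi$, the groups independently draw truthfulness indicators according to Table 1. None of this randomness depends on the data.

**Table 1: Distribution of the indicators in a group $\{j,k\}$.**

| | $T_j=1$ | $T_j=0$ |
|---|---|---|
| $T_k=1$ | $p^2+\rho pq$ | $(1-\rho)pq$ |
| $T_k=0$ | $(1-\rho)pq$ | $q^2+\rho pq$ |

Thus, given $\pi$, every $T_j$ is Bernoulli with mean $p$, and peers have covariance $\rho pq$. Contributor $j$ reports $y_j=x_j$ if $T_j=1$, and $y_j=1-x_j$ otherwise. The estimator is
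$$\hat n_v=\frac{I_v-nq}{p-q}.$$

### 2.3 Privacy Under Collusion

Let $\mathcal C$ be a set of $m\le n-1$ colluders whose indicators $\mathcal T_c=(T_j)_{j\in\mathcal C}$ are known to the collector, and let $i\notin\mathcal C$ be the target. Write $\mathcal M(x)$ for the target's report when its value is $x$. The requirement in [3, Theorem 2] is
$$\Pr[\mathcal M(x)=y\mid\mathcal T_c=t]\le e^{\varepsilon}\Pr[\mathcal M(x')=y\mid\mathcal T_c=t]\tag{1}$$
for all $x,x',y\in\{0,1\}$ and every $t$ of positive probability. We regard (1) as vacuous when $\varepsilon=\infty$. In privacy statements we assume $p<1$, since for $p=1$ all the bounds are infinite.

As in [3], put
$$p_{\max}=\max\{(1-\rho)p,\ p+\rho q\},\qquad p_{\min}=\min\{(1-\rho)q,\ q+\rho p\}.$$
Then $p_{\max}=1-p_{\min}$ and $p_{\min}\le q$. For $\alpha\in[0,1]$, define
$$q_\alpha=\alpha p_{\min}+(1-\alpha)q,\qquad \varepsilon(\alpha)=\ln\frac{1-q_\alpha}{q_\alpha}=\ln\frac{\alpha p_{\max}+(1-\alpha)p}{\alpha p_{\min}+(1-\alpha)q}.$$
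The function $\varepsilon(\alpha)$ is increasing, strictly so when $\rho\ne0$. Theorem 2 of [3] asserts that (1) holds with $\varepsilon=\varepsilon\big(\tfrac{m}{n-1}\big)$.

## 3 Impact of Random Grouping

Both examples use $n=4$, $p=0.8$ and $\rho=-3/16$. The entries of Table 1 are then $0.61$, $0.19$, $0.19$ and $0.01$, as in [3, Example 2].

**Example 1 (Data utility).** Two given contributors are peers with probability $1/3$. Their indicators have covariance $-0.03$ in that case and are otherwise independent, always with mean $0.8$. Every two indicators therefore have covariance $-0.01$. If all four values are $1$, then
$$\mathrm{Var}[\hat n_1]=\frac{4(0.16)+12(-0.01)}{0.36}=\frac{13}{9}.$$
Other data would change only the signs of the twelve cross terms.

**Example 2 (Data privacy).** Let the target be $i=1$, let $\mathcal C=\{2,3\}$, and suppose that $T_2=T_3=0$. The three equally likely groupings give the following probabilities.

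| Peer of contributor 1 | $T_1=1,\ T_2=T_3=0$ | $T_1=T_2=T_3=0$ |
|---|---|---|
| 2 | $0.19\cdot0.2$ | $0.01\cdot0.2$ |
| 3 | $0.19\cdot0.2$ | $0.01\cdot0.2$ |
| 4 | $0.8\cdot0.01$ | $0.2\cdot0.01$ |
| Sum | $0.084$ | $0.006$ |

Hence (1) requires $e^\varepsilon\ge14$. But $p_{\max}=0.95$ and $p_{\min}=0.05$, so the bound asserted in [3] is
$$e^\varepsilon=\frac{2(0.95)+0.8}{2(0.05)+0.2}=9.$$

The argument in [3, Appendix B] uses $\Pr[\pi(i)\in\mathcal C]=m/(n-1)$ where it needs $\Pr[\pi(i)\in\mathcal C\mid\mathcal T_c=t]$. In Example 2 these are $2/3$ and $8/9$. Two colluders who both lied are unlikely to be each other's peers, so one of them is more likely to be the target's peer.

## 4 Analysis of Joint Randomized Response

### 4.1 Data Utility Analysis

**Theorem 1** ([3, Theorems 1 and 3]). *For every even $n\ge 2$, all admissible $p$ and $\rho$, all data, and each $v\in\{0,1\}$, the estimator $\hat n_v$ is unbiased and*
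$$\mathrm{Var}[\hat n_v]=\frac{pq}{(p-q)^2}\left(n+\frac{\rho\big((2n_1-n)^2-n\big)}{n-1}\right).\tag{2}$$

Appendix A contains the proof, which also explains each term of (2). The term $n$ is the diagonal of a square, $\rho/(n-1)$ is the correlation of any two indicators, and $(2n_1-n)^2-n$ is the sum of the signs of the cross terms.

### 4.2 Data Privacy Analysis

Whatever the colluders observe, they have at most $m$ peers among the $n-m$ other contributors. This yields a bound for all parameters.

**Theorem 2.** *JRR satisfies (1) with $\varepsilon=\varepsilon(\alpha^*)$, where $\alpha^*=\min\{1,\frac{m}{n-m}\}$. In particular, for $m\le n/2$ it satisfies (1) with*
$$\varepsilon=\ln\frac{mp_{\max}+(n-2m)p}{mp_{\min}+(n-2m)q}.$$
*When $\rho=1-1/p$, no smaller $\varepsilon$ is valid, for any $n$, $m$ and $p$.*

Appendix B contains the proof. The next theorem says how much of the original statement is true.

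**Theorem 3.** *JRR satisfies (1) with $\varepsilon=\varepsilon\big(\frac{m}{n-1}\big)$ if and only if $\rho\ge0$ or $m\in\{0,1,n-1\}$.*

Appendix C contains the proof.

### 4.3 Discussions

**Size of the correction.** JRR is designed to run with $\rho<0$, where the original bound fails for every $2\le m\le n-2$. The correction is nevertheless small when colluders are few. For the default values in [3], $n=10^4$ and at most five colluders, it changes $\alpha$ from $5/9999$ to $5/9995$.

**Scope of the guarantee.** Inequality (1) concerns one report and does not condition on the reports of the other non-colluders. A collector who knows all other values can read all other indicators from the reports. That is the case $m=n-1$, where the bound is $\ln(p_{\max}/p_{\min})$.

**Larger groups.** Suppose the random groups have size $g$ and act independently, and that any two members of a group have Bernoulli($p$) indicators with correlation $\rho$. Two contributors then share a group with probability $(g-1)/(n-1)$. The proof of Theorem 1 gives (2) with $(g-1)\rho$ in place of $\rho$, whatever the higher-order correlations are.

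## 5 Related Work

RR is due to Warner [1]. The JRR mechanism, formula (2), and the quantities $p_{\max}$ and $p_{\min}$ are due to Zheng et al. [3]. So is the division of the privacy analysis according to whether the target's peer colludes.

The tools used here are classical. Variance reduction by negatively correlated pairs is the antithetic method of Hammersley and Morton [4]. Appendix A applies the standard calculation for a sum of equally correlated variables, familiar from sampling without replacement [5]. Appendix C uses a switching of two pairs, a standard device for random pairings [6, 7], and Chebyshev's association inequality, whose one-line proof we include.

Pufferfish [8] and Bayesian differential privacy [9] study how side information affects privacy when data are correlated. Example 2 shows a similar effect for correlated noise. Vithana et al. [10] and Pathegama et al. [11] use noise correlated across users to improve mean and sum estimation. Their mechanisms add continuous noise, and [11] imposes privacy on the whole vector of reports rather than through (1). We are not aware of an earlier correction to [3, Theorem 2].

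## 6 Conclusions and Future Works

The variance of JRR follows from the covariance of two indicators. Its privacy analysis needs more care, because the colluders' indicators carry information about the grouping. We gave a bound that accounts for this and determined the range in which the original bound is valid. A natural next step is to find the smallest valid $\varepsilon$ in (1) for $1-1/p<\rho<0$.

## A Proof of Theorem 1

Let $Z_j=T_j-p$, and let $s_j=1$ if $x_j=v$ and $s_j=-1$ otherwise. The indicator of $y_j=v$ is $p+Z_j$ if $x_j=v$, and $q-Z_j$ otherwise. Summing over $j$ gives
$$(p-q)(\hat n_v-n_v)=\sum_j s_jZ_j .$$
Since $\mathrm E[Z_j]=0$, the estimator is unbiased.

We have $\mathrm E[Z_j^2]=pq$. For $j\ne k$, Table 1 and the independence of the groups show that $\mathrm E[Z_jZ_k\mid\pi]$ is $\rho pq$ if $\pi(j)=k$, and $0$ otherwise. As $\pi(j)$ is uniform on the other $n-1$ contributors, $\mathrm E[Z_jZ_k]=\rho pq/(n-1)$. Therefore
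$$(p-q)^2\,\mathrm{Var}[\hat n_v]=\sum_{j,k}s_js_k\,\mathrm E[Z_jZ_k]=npq+\frac{\rho pq}{n-1}\Big(\big(\textstyle\sum_j s_j\big)^2-n\Big).$$
Finally, $\sum_j s_j=\pm(2n_1-n)$, which gives (2). $\qquad\blacksquare$

## B Proof of Theorem 2

Fix $t$ of positive probability, and write $P$ for probability conditional on $\mathcal T_c=t$. For $v\in\{0,1\}$, put
$$\mathcal C_v=\{j\in\mathcal C:t_j=v\},\qquad a_v=P[\pi(i)\in\mathcal C_v],\qquad\theta=P[T_i=1].$$
Each probability in (1) is $\theta$ or $1-\theta$. Thus (1) holds at $t$ with $\varepsilon=\varepsilon(\alpha)$ if and only if
$$\min\{\theta,1-\theta\}\ge q_\alpha.\tag{3}$$

Given $\pi$ and $t$, the event $T_i=1$ has probability $p+\rho q$ if $\pi(i)\in\mathcal C_1$, probability $(1-\rho)p$ if $\pi(i)\in\mathcal C_0$, and probability $p$ otherwise. Hence
$$\theta=p+\rho(qa_1-pa_0).\tag{4}$$
Moreover, each value of $T_i$ has probability at least $p_{\min}$ in the first two cases and at least $q$ in the third. Here we use $p>q$ and $\rho\le1$.

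**The bound.** Relabelling the $n-m$ non-colluders does not change the joint distribution of $\pi$ and $\mathcal T_c$. So under $P$ they all have the same probability $a=a_0+a_1$ of having a colluding peer. At most $m$ of them have one, so $(n-m)a\le m$. Thus $a\le\alpha^*$, and
$$\min\{\theta,1-\theta\}\ge ap_{\min}+(1-a)q\ge q_{\alpha^*}.$$
This is (3).

**Sharpness.** Let $\rho=1-1/p$. Then $p_{\min}=q+\rho p=0$, and no group contains two liars.

If $m\le n/2$, take $t$ to be all zeros. This has positive probability, since the colluders can lie in distinct groups, and it forces them to do so. Then $a_0=m/(n-m)$ and $a_1=0$, so (4) gives $1-\theta=q+\rho pa_0=q_{\alpha^*}$.

If $m>n/2$, take $t$ with exactly $n/2$ zeros. This has positive probability, since those $n/2$ contributors can be the sole liars of the $n/2$ groups. It forces $T_i=1$, so $1-\theta=0=q_{\alpha^*}$.

In both cases (3) holds with equality. $\qquad\blacksquare$

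## C Proof of Theorem 3

If $m\in\{0,1,n-1\}$, then $\alpha^*=m/(n-1)$ and Theorem 2 applies. Assume from now on that $2\le m\le n-2$, and keep the notation of Appendix B.

Dividing each entry of Table 1 by the product of its marginals gives the weights
$$w(1,1)=1+\rho q/p,\qquad w(0,0)=1+\rho p/q,\qquad w(0,1)=w(1,0)=1-\rho.$$
By Bayes' rule, the probability of a grouping $\pi$ under $P$ is proportional to
$$\prod_{\{j,\ell\}\in\pi,\ \{j,\ell\}\subseteq\mathcal C}w(t_j,t_\ell).\tag{5}$$

**Case 1: $\rho\ge0$.** Fix a non-colluder $k\ne i$, and put $b=P[\pi(i)=k]$ and $d=|a_1-a_0|$. Symmetry among the non-colluders gives
$$d\le a_0+a_1=1-(n-m-1)b.\tag{6}$$

Fix $v\in\{0,1\}$ and $j\in\mathcal C_v$. In any grouping with $\pi(i)=j$ and $\ell=\pi(k)\notin\mathcal C_{1-v}$, replace the groups $\{i,j\},\{k,\ell\}$ by $\{i,k\},\{j,\ell\}$. For fixed $j$ this map is injective. It multiplies (5) by $1$ if $\ell\notin\mathcal C$, and by $w(v,v)\ge1$ if $\ell\in\mathcal C_v$. Hence
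$$P[\pi(i)=j,\ \pi(k)\notin\mathcal C_{1-v}]\le b.$$
Sum over $j\in\mathcal C_v$ and use $P[\pi(k)\in\mathcal C_{1-v}]=a_{1-v}$ to get $a_v-a_{1-v}\le mb$. So $d\le mb$. Adding $n-m-1$ times this inequality to $m$ times (6) gives $d\le m/(n-1)$.

Now (4), together with $p>q$ and $\rho a_0\le1$, gives
$$1-\theta=q+\rho(pa_0-qa_1)\ge q-\rho qd,$$
$$\theta=p-\rho(p-q)a_0-\rho q(a_0-a_1)\ge q-\rho qd.$$
For $\rho\ge0$ we have $q_\alpha=q-\rho q\alpha$. Thus (3) holds with $\alpha=m/(n-1)$.

**Case 2: $\rho<0$.** If $\rho=1-1/p$, the bound fails by the sharpness in Theorem 2, because $\alpha^*>m/(n-1)$.

Otherwise $w=w(0,0)$ lies in $(0,1)$. Take $t$ to be all zeros, which has positive probability. Let $K$ count the groups contained in $\mathcal C$, so that (5) equals $w^K$.

The variable $K$ is not constant. Indeed, some grouping contains both a group of two colluders and a group of two non-colluders, and switching these two groups lowers $K$ by one. Let $K'$ be an independent copy of $K$ under the uniform grouping. Then
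$$2\,\mathrm{Cov}[K,w^K]=\mathrm E\big[(K-K')(w^K-w^{K'})\big]<0,$$
and therefore
$$\mathrm E[K\mid\mathcal T_c=t]=\frac{\mathrm E[Kw^K]}{\mathrm E[w^K]}<\mathrm E[K]=\frac{m(m-1)}{2(n-1)}.$$

Exactly $m-2K$ non-colluders have a colluding peer. By symmetry,
$$a_0=\frac{m-2\,\mathrm E[K\mid\mathcal T_c=t]}{n-m}>\frac{m}{n-1}.$$
For $\rho<0$ we have $q_\alpha=q+\rho p\alpha$. Since $a_1=0$, equation (4) gives $1-\theta=q_{a_0}<q_{m/(n-1)}$, so (3) fails. $\qquad\blacksquare$
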